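# Deciding Which Parts of a Learned Policy to Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy learned for one problem can speed up learning in a similar problem if part of it is held fixed. Bowling and Veloso bounded the loss from fixing a given part, and left open how that part should be chosen. We determine the worst-case complexity of the choice. Suppose a problem has $n$ states, and the old policy becomes nearly optimal after changes at $k$ of them. Trying $k+1$ disjoint subproblems finds about $n/k$ states that can safely be fixed. We prove that this blind search is essentially the best possible. For $k=n^a$, with any $0<\epsilon<a<1$, it is NP-hard to find $n^{1+\epsilon}/k$ such states, even if almost all of the value may be given up. It follows that neither the smallest part to relearn nor the largest part to keep can be approximated within $n^{1-\epsilon}$, unless P = NP. This holds for two problems that differ only in which state is rewarded. Deterministic problems, in contrast, admit logarithmic guarantees. The proof also shows that the minimum weight of a satisfying assignment of a monotone circuit of size $s$ is NP-hard to approximate within $s^{1-\epsilon}$.

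**Keywords:** reinforcement learning, policy reuse, policy repair, hardness of approximation

## 1 Introduction

When a robot's task changes, much of its old policy may still be good. Bowling and Veloso [3] showed experimentally that holding part of the old policy fixed can make learning much faster. They also proved a bound on the value lost by fixing a given subproblem.

To use such a bound, one must first have a subproblem. Their paper closes by asking how to recognize a similar problem and how to select the part of its policy to keep. It suggests two approaches. One is to discover the part by an algorithm such as SKILLS [16]. The other is simply to try several candidates and keep the best.

One would expect an algorithm that studies the problem to do far better than one that tries arbitrary candidates. We show that in the worst case it cannot, unless P = NP. We find the exact exponent at which the task changes from easy to NP-hard, and trying arbitrary candidates already reaches that exponent. In particular, it is NP-hard to distinguish a policy that can be reused almost everywhere from one that can be reused almost nowhere. The algorithm is given the complete model, so the difficulty does not come from a lack of data.

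The main step is a theorem about the boundary of a subproblem. We show that it is hard to tell whether an agent can confine its exits to very few boundary states, or must spread them over very many. This theorem also gives the optimal hardness exponent for a much studied problem on monotone circuits. The earlier NP-hardness factors known to us for that problem are smaller than every polynomial.

Section 2 gives an example of the difficulty. Section 3 defines the task and presents two algorithms. Section 4 states the main theorems and their consequences. Section 5 relates them to earlier work, and Section 6 concludes. The longer proofs are in the appendices.

## 2 A Motivating Example

Consider a robot that serves a long stream of random jobs. Each job can be done at either of two stations. The robot has an old routine for every station, but in the new task each routine has a small probability $\lambda$ of ruining the episode. A relearned routine has no such risk. Which stations should be relearned?

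Looking at one station tells us nothing, since every old routine is nearly optimal for a single visit. The loss depends on how often the robot returns. Suppose every job has at least one relearned station. Then the robot can avoid the old routines after its first job, and it loses at most $\lambda$ wherever it starts. Suppose instead that some job has no relearned station. Then the robot takes the risk again and again, and over a long enough episode it loses nearly everything.

If stations are vertices and jobs are edges, the relearned stations must form a vertex cover. So we should not expect to find the best choice exactly. Vertex cover, however, is easy to approximate within a factor of two, and relearning twice as much as necessary would be acceptable. Our question is whether any guarantee of this kind is available in general.

## 3 Choosing the Part to Fix

We use the setting of [3]. A *problem* $\mathcal P$ is a finite Markov decision process with $n$ states and discount factor $0<\gamma<1$. Some states are absorbing goal states. Rewards are nonnegative and are received only on entering a goal state. All data are rational and explicitly given. We write $V^\pi$ for the value of a policy and $V^*$ for the optimal value. We are also given an old deterministic policy $\pi_0$.

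The measure of quality is the one from [3].

**Definition 1** *A policy $\pi$ is* $\alpha$-optimal *if $V^\pi(s)\ge\alpha V^*(s)$ at every state $s$.*

**Definition 2** *A set of states $S$ is* $\alpha$-fixable *if some $\alpha$-optimal policy agrees with $\pi_0$ on $S$. The complement of an $\alpha$-fixable set is an* $\alpha$-repair.

Fixing $\pi_0$ on $S$ leaves an ordinary Markov decision process. It has a stationary deterministic policy that is optimal at all states, and linear programming finds one in polynomial time. Thus a given set can be tested efficiently, and neither memory nor randomization makes more sets fixable.

### 3.1 Trying Several Subproblems

The suggestion of trying several candidates comes with a simple guarantee.

**Proposition 1** *Fix an integer $j\ge1$. If there is an $\alpha$-repair of size at most $k$, then an $\alpha$-fixable set of size at least $j\lfloor n/(k+j)\rfloor$ can be found in polynomial time.*

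*Proof.* Divide the states arbitrarily into $k+j$ parts, each of size at least $\lfloor n/(k+j)\rfloor$. At least $j$ parts miss the repair, and their union is $\alpha$-fixable. Test all $\binom{k+j}{j}$ unions of $j$ parts. $\diamond$

This guarantee looks weak. If only $\sqrt n$ states need to change, it promises to keep on the order of $\sqrt n$ states and relearns all the others.

### 3.2 Repairing a Deterministic Problem

When every action has a single outcome, we can do much better.

**Proposition 2** *Suppose $\mathcal P$ is deterministic and has an $\alpha$-repair of size at most $k$, where $\alpha>0$. Let $R=\lceil\log_2 n\rceil$. Then an $\alpha^R$-repair of size at most $kR$ can be found in polynomial time.*

The proof, in Appendix C, adapts the repeated matching method of Marathe et al. [11]. That method applies to our directed setting because $\alpha$-optimality is required at every state. Wherever two paths are made to meet, the unknown repair is still good from there.

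## 4 Bounding What Can Be Found

We now show that for stochastic problems the exponent in Proposition 1 cannot be improved.

### 4.1 Determining the Threshold

**Theorem 1** *Let $0<a,b<1$ with $a+b>1$. There is a constant $c>0$ such that it is NP-hard to distinguish the following two cases, given $\mathcal P$ and $\pi_0$.*

*(i) There is a $(1-n^{-c})$-repair with at most $n^a$ states.*

*(ii) No set of $n^b$ or more states is even $n^{-c}$-fixable.*

*This holds with two actions per state and $1/(1-\gamma)\le n^a$. Moreover, $\pi_0$ can be taken to be optimal for a problem that differs from $\mathcal P$ only in which of two goal states is rewarded.*

If $a+b\le1$, Proposition 1 with $j=2$ distinguishes the cases in polynomial time. So the line $a+b=1$ is the exact threshold.

The theorem rests on a result about subproblems without rewards.

**Definition 3** *A* region *is an acyclic decision process with a start state and a set of terminal* boundary states. *Every nonterminal state has two actions. Its* size *is the number of states plus the number of transitions of positive probability. Its* depth *is the length of its longest path.*

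**Theorem 2** *For every $\theta>0$ there is a polynomial-time algorithm that turns a 3-CNF formula $\varphi$ into a region with $M$ boundary states, size at most $M^{1+\theta}$, and depth $O(\log^2M)$. Here $M$ is a power of two and is at least the number of variables. The region has the following properties.*

*(i) If $\varphi$ is satisfiable, there is a stationary deterministic policy under which at most $M^\theta$ states can be reached from the start.*

*(ii) If $\varphi$ is unsatisfiable, then for every set $Y$ of fewer than $M^{1-\theta}$ boundary states, every policy ends outside $Y$ with probability at least $M^{-\theta}$.*

Appendices A and B contain the complete proofs. We describe the ideas here.

The region questions the agent about an assignment that supposedly satisfies $\varphi$. A state holds only logarithmically many bits, so it records a short random fingerprint of the assignment. The agent must explain this fingerprint by giving fingerprints for the two halves of the assignment, then for the halves of one half, and so on. Many strings share a fingerprint, so this alone would let the agent change its story.

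To prevent that, the region sometimes audits the current piece of the assignment. It asks for a random symbol of an encoding of the piece, and may send the agent to a boundary state named by that symbol. An honest agent uses few boundary states, since its assignment has few pieces. The code ensures that any set $Y$ of moderate size supports only polynomially many strings. A random fingerprint separates all of those strings. An agent that wants to end in $Y$ is therefore committed to one assignment, and a false answer can be traced down to a single bit.

To obtain Theorem 1, we attach the stations of Section 2 to the boundary. Each boundary state leads to a block of stations, and the blocks overlap so that any large set of fixed stations meets almost all of them. In the satisfiable case the agent relearns only the few blocks it uses. In the unsatisfiable case it cannot avoid the fixed stations, and repeated passes through the region turn a small risk into an almost certain loss.

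**Further Consequences.** The two ends of the threshold give the two natural optimization problems.

**Corollary 1** *Fix $0<\epsilon<1$ and $0<\alpha'\le\alpha<1$. Unless P = NP, no polynomial-time algorithm always finds an $\alpha'$-repair at most $n^{1-\epsilon}$ times as large as the smallest $\alpha$-repair. Nor does one always find an $\alpha'$-fixable set at least $n^{-(1-\epsilon)}$ times as large as the largest $\alpha$-fixable set.*

*Proof.* Use $(a,b)=(\epsilon/2,\,1-\epsilon/4)$ for the first statement and $(a,b)=(1-\epsilon/4,\,\epsilon/2)$ for the second. For large $n$ we have $n^{-c}\le\alpha'\le\alpha\le1-n^{-c}$. In case (i), the two algorithms would fix at least $n-n^{1-\epsilon/2}$ and $n^\epsilon/2$ states respectively. Each is more than the corresponding $n^b$, which is impossible in case (ii). $\diamond$

A *monotone circuit* is a circuit of AND and OR gates. The *weight* of an assignment is the number of inputs set to true.

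**Corollary 2** *For every $\epsilon>0$, it is NP-hard to approximate the minimum weight of a satisfying assignment of a monotone circuit within $s^{1-\epsilon}$, where $s$ counts inputs, gates and wires.*

*Proof.* Make each boundary state in Theorem 2 an input. Replace every other state by an OR, over its actions, of the AND of that action's possible successors. The start state is the output. By backward induction, a set $Y$ satisfies the circuit exactly when some policy is certain to end in $Y$. The minimum weight is therefore at most $M^\theta$ in case (i) and at least $M^{1-\theta}$ in case (ii). Since $s=O(M^{1+\theta})$, taking $\theta$ small proves the claim. $\diamond$

### 4.2 Interpreting the Threshold

**Recognizing similar problems.** Take $a=0.01$ and $b=0.995$. In case (i), the old policy becomes nearly optimal after changes at $n^{0.01}$ states. In case (ii), any useful policy differs from it at all but a vanishing fraction of the states. So if similarity means that most of a policy can be kept, then no efficiently computable measure of similarity is reliable on all problems, unless P = NP.

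**The role of the assumptions.** Some tolerance for loss is needed for hardness. When $\alpha=1$, the smallest repair consists of the states where $\pi_0$ takes a suboptimal action. Stochastic transitions are needed too, by Proposition 2.

The horizon is also about as short as this kind of loss permits. In our case (ii), nearly all the value is lost at one start state whose optimal value is close to one. Suppose we fix $\lceil n^b\rceil$ random states and act optimally elsewhere. An optimal policy makes $O(n^{b-1}/(1-\gamma))$ discounted visits to those states in expectation, and this bounds the expected loss at the start. Such a loss therefore requires $1/(1-\gamma)=\Omega(n^{1-b})$. Theorem 1 achieves it with any larger exponent.

## 5 Discussion

**Reusing subproblems.** The theorem of Bowling and Veloso [3] evaluates a subproblem that has already been chosen. Parr [14] and Hauskrecht et al. [8] construct sets of policies for given regions. Thrun and Schwartz [16] search heuristically for partial policies shared by several tasks. The closest hardness result we know in this area is that of Jinnai et al. [10]. They study a different objective, choosing few options to speed up value iteration, and obtain a hardness factor of $2^{\log^{1-\epsilon}n}$ under a quasi-polynomial-time assumption.

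**Monotone satisfying assignments.** Alekhnovich et al. [1] studied this problem in connection with proof length. Dinur and Safra [6] proved NP-hardness within $2^{\log^{1-o(1)}s}$. The proof systems of Dinur, Harsha and Kindler [5] give a factor $s^{1/(\log\log s)^{O(1)}}$; see Hirahara [9]. Charikar, Naamad and Wirth [4] obtained polynomial factors for problems of this type from a conjecture about planted dense subgraphs. Corollary 2 gives the optimal exponent assuming only P $\ne$ NP, and its proof does not use the PCP theorem. The NP-hardness bounds just cited also hold for formulas, whereas ours needs circuits.

**Sources of the method.** Umans [17] created large gaps by encoding a witness as its neighborhood in a disperser, so that a small set contains the encodings of few witnesses. His circuits accept monotone families of sets, but are not built from monotone gates. Marx [12] used hash functions inside monotone circuits to prove parameterized inapproximability. Opening a fingerprint along a tree comes from Merkle [13], and such trees have been combined with list-recoverable codes in cryptography [2]. Our construction combines these ideas so that the small set of allowed boundary states is what makes the fingerprint binding. The expander and extractor we use are due to Guruswami, Umans and Vadhan [7].

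**Limits of the result.** Our bounds concern the worst case. The constructed problems have actions with many possible outcomes, and they lack the geometry of a navigation task. The theorem does not rule out good algorithms for planar or otherwise spatial problems. It shows that a better guarantee must use some such structure.

## 6 Conclusion

We have located the threshold at which choosing the reusable part of a policy becomes intractable. If $n^a$ changes suffice, one can efficiently find about $n^{1-a}$ states to keep, and finding polynomially more is NP-hard. This remains true when the two problems have the same transitions and differ only in the rewarded goal. Deterministic problems admit far better guarantees. It remains to learn which natural stochastic problems do as well.

## A Proof of Theorem 2

Pad $\varphi$ with unused variables and repeated clauses so that it has $\nu$ variables and $\nu$ clauses, where $\nu$ is a sufficiently large power of two. We may assume that each clause has three distinct variables. Fix a power of two $d\ge\max(4,2/\theta)$, and set

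$$w=4\nu d,\qquad h=w^{d-1},\qquad q=w^d,\qquad K=h^d,\qquad m=q^{d+1}.$$

These are powers of two, and all are polynomial in $\nu$. Since $m^{1/d}=w^{d+1}$ and $m/K=w^{2d}$,

$$\nu q\le m^{1/d},\qquad 4\nu^5\le m^{1/d},\qquad m^{1-2/d}\le K\le m/2. \tag{1}$$

### A.1 The Code and the Fingerprint

We use the following expander [7, Theorem 3.3].

**Fact 1** *Let $E$ be irreducible of degree $\nu$ over $\mathbb F_q$. For a polynomial $f$ over $\mathbb F_q$ of degree less than $\nu$, put $f_i=f^{h^i}\bmod E$. Give $f$ the $q$ neighbors*

$$(y,f_0(y),\ldots,f_{d-1}(y)),\qquad y\in\mathbb F_q.$$

*Then any $J\le h^d$ such polynomials have together at least $\big(q-(\nu-1)(h-1)d\big)J$ distinct neighbors.*

In characteristic two, the fields and the polynomial $E$ can be constructed in deterministic polynomial time [15]. With our parameters, the expansion factor is at least $3q/4$.

Identify $x\in\mathbb F_2^\nu$ with the polynomial $f=\sum_i x_iZ^{i-1}$, and define

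$$L_y(x)=(f_0(y),\ldots,f_{d-1}(y))\in\mathbb F_q^d.$$

Because $h$ is a power of two, $L_y$ is additive: $L_y(x+x')=L_y(x)+L_y(x')$. Call a pair $(y,v)\in\mathbb F_q\times\mathbb F_q^d$ a *cell*. There are $m$ cells. A set of cells $Y$ *supports* $x$ if $(y,L_y(x))\in Y$ for more than half of the $y\in\mathbb F_q$.

**Lemma 1** *A set of fewer than $K$ cells supports fewer than $K$ strings.*

*Proof.* Suppose $Y$ supports $K$ strings. They have at least $3qK/4$ neighbors, of which at most $qK/2$ lie outside $Y$. Hence $|Y|\ge qK/4\ge K$. $\diamond$

For a clause $C$, let $L_C(x)\in\mathbb F_q^d$ list the three bits of $x$ that occur in $C$, followed by zeros. A *test* is one of the additive maps $L_y$ or $L_C$.

Let $\mathbb G$ be the field with $4\nu K^2$ elements. For $r\in\mathbb G$, define the fingerprint

$$H_r(x)=\sum_i x_ir^{i-1}.$$

It is also additive. Two distinct strings have the same fingerprint for fewer than $\nu$ values of $r$.

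Finally, halve $\{1,\ldots,\nu\}$ repeatedly to obtain a binary tree of intervals. For an interval $I$, let $X_I$ be the set of strings that vanish outside $I$. Let $x_I\in X_I$ be the string that agrees with $x$ on $I$. If $I$ has halves $I'$ and $I''$, then $x_I=x_{I'}+x_{I''}$.

### A.2 The Basic Region

The boundary states of the basic region are the $m$ cells. All random choices below are uniform.

The region begins by drawing $r\in\mathbb G$, which stays in the state thereafter. The agent chooses $u\in\mathbb G$. The region then draws a clause $C$. The agent chooses three bits that satisfy $C$, which we pad with zeros to a vector $v\in\mathbb F_q^d$. This produces the *claim* $(\{1,\ldots,\nu\},u,L_C,v)$.

In general, a claim $(I,u,L,v)$ asserts that the piece of the assignment on $I$ has fingerprint $u$ and has value $v$ under the test $L$. When $|I|\ge2$, it is processed in three steps.

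1. The agent chooses $u',u''$ with $u'+u''=u$.
2. With probability $1/2$ the region goes directly to step 3. Otherwise it *audits*: it draws $y\in\mathbb F_q$, and the agent chooses $z\in\mathbb F_q^d$. Then, with probability $1/2$, the process ends at the cell $(y,z)$. If it does not end, $(L,v)$ is replaced by $(L_y,z)$.
3. The agent chooses $v',v''$ with $v'+v''=v$. The next claim is $(I',u',L,v')$ or $(I'',u'',L,v'')$, each with probability $1/2$.

When $|I|=1$, the region checks whether either of the two strings $x\in X_I$ has $H_r(x)=u$ and $L(x)=v$. If so, it ends at the cell $(0,0)$. If not, it ends at a random cell.

Each choice of the agent is made one bit at a time, so two actions suffice. At the other states the two actions are identical. A state stores a step label, an interval, a test, an element of $\mathbb F_q$, at most three elements of $\mathbb G$, at most three elements of $\mathbb F_q^d$, and an unfinished choice. Since $|\mathbb G|\le m^2$, there are $O(m^{14})$ states, each with $O(m^2)$ transitions. The size is therefore at most $m^{20}$. The intervals shrink, so the process is acyclic, and its depth is $O(\log^2m)$.

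**Lemma 2** *If $\varphi$ is satisfiable, some stationary deterministic policy can reach at most $m^{1/d}$ cells.*

*Proof.* Let $x$ satisfy $\varphi$. The agent answers each request about an interval $I$ with $H_r(x_I)$ or $L(x_I)$, as appropriate. These answers depend only on the current state. They are legal because $x$ satisfies every clause and the maps are additive. Every final check succeeds. So the process ends at $(0,0)$ or at a cell $(y,L_y(x_I))$ with $|I|\ge2$. There are at most $1+(\nu-1)q\le m^{1/d}$ such cells. $\diamond$

**Lemma 3** *If $\varphi$ is unsatisfiable and $Y$ is a set of fewer than $K$ cells, then every policy ends outside $Y$ with probability at least $m^{-1/d}$.*

*Proof.* Let $D$ consist of the strings supported by $Y$, together with all strings having at most one nonzero bit. By Lemma 1, $|D|\le K+\nu\le2K$. This set depends only on $Y$, and not on $r$.

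There are fewer than $2K^2$ pairs in $D$, and each has equal fingerprints for fewer than $\nu$ values of $r$. Thus $H_r$ is injective on $D$ with probability at least $1/2$. Fix such an $r$.

Call a claim $(I,u,L,v)$ *true* if some $x\in D\cap X_I$ has $H_r(x)=u$ and $L(x)=v$. Otherwise call it *false*.

The first claim is false with probability at least $1/\nu$. Indeed, the agent chooses $u$ before the clause is drawn. If no member of $D$ has fingerprint $u$, the claim is certainly false. Otherwise exactly one member does. That string violates some clause, and the claim is false whenever that clause is drawn.

Let $p_i$ be the infimum of the probability of ending outside $Y$, over all policies and all false claims with $|I|=2^i$. When $|I|=1$ we have $X_I\subseteq D$, so a false claim fails the final check. The process then ends at a random cell, and $p_0\ge1/2$ by (1).

Now take a false claim with $|I|=2^i\ge2$, and any choice of $u',u''$ in step 1. We show that $p_i\ge p_{i-1}/16$.

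First suppose that $u'$ is not the fingerprint of any string in $D\cap X_{I'}$, or that the same holds for $u''$ and $I''$. With probability $1/4$ there is no audit and the region selects that half. The next claim is then false.

Otherwise there are unique strings $x'\in D\cap X_{I'}$ and $x''\in D\cap X_{I''}$ with fingerprints $u'$ and $u''$. Put $x=x'+x''$, so that $x\in X_I$ and $H_r(x)=u$. We use the following observation.

> If step 3 is reached with a pair $(L,v)$ such that $L(x)\ne v$, then the next claim is false with probability at least $1/2$.

This holds because any split of $v$ has $v'\ne L(x')$ or $v''\ne L(x'')$. By the uniqueness of $x'$ and $x''$, the corresponding claim is false. Two cases remain.

- **The original claim has $L(x)\ne v$.** There is no audit with probability $1/2$. By the observation, the next claim is false with probability at least $1/4$.
- **The original claim has $L(x)=v$.** Since the claim is false, $x\notin D$, and so $Y$ does not support $x$. With probability at least $1/4$ there is an audit with $(y,L_y(x))\notin Y$. If the agent then answers $z=L_y(x)$, it ends outside $Y$ with probability at least $1/2$. If it gives any other answer, it reaches step 3 with probability $1/2$, and the observation applies.

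In every case the probability of ending outside $Y$ is at least $p_{i-1}/16$. The overall probability is therefore at least

$$\frac12\cdot\frac1\nu\cdot16^{-\log_2\nu}\cdot\frac12=\frac1{4\nu^5}\ge m^{-1/d}.\qquad\diamond$$

### A.3 Composing the Region with Itself

The basic region has far more interior states than boundary states. Composition corrects this.

Let $t=20d$ and $M=m^t$. Take one copy of the basic region for each sequence $\sigma$ of fewer than $t$ cells, and start in the copy for the empty sequence. Identify cell $e$ of copy $\sigma$ with the start of copy $\sigma e$. If $\sigma e$ has length $t$, make it a boundary state instead.

There are $M$ boundary states and fewer than $M$ copies. The size is at most $Mm^{20}=M^{1+1/d}$, and the depth is $O(\log^2M)$. Since $d$ and $t$ are constants, the construction takes polynomial time.

Suppose $\varphi$ is satisfiable, and use the policy of Lemma 2 in every copy. It reaches at most $\sum_{j<t}m^{j/d}\le M^{1/d}$ copies. Hence it reaches at most $M^{1/d}m^{20}=M^{2/d}\le M^\theta$ states.

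Suppose $\varphi$ is unsatisfiable and $|Y|<M^{1-\theta}$. By (1), $|Y|<K^t$. Call a sequence of length $j$ *light* if it is a prefix of fewer than $K^{t-j}$ members of $Y$. The empty sequence is light. If $\sigma$ is light, then $\sigma e$ fails to be light for fewer than $K$ cells $e$. By Lemma 3, whatever the history, the agent passes from a light sequence to another with probability at least $m^{-1/d}$. It therefore ends at a light sequence of length $t$ with probability at least $M^{-1/d}\ge M^{-\theta}$. Such a sequence is not in $Y$. $\diamond$

## B Proof of Theorem 1

We use the extractor of [7, Theorem 1.5] in the following form.

**Fact 2** *For every $\zeta>0$ there is a constant $C$ with the following property. Let $N$ and $M\ge2$ be powers of two with $2M^{1+\zeta}\le N$, and let $0<\eta<1/2$. Then there is a polynomial-time computable map*

$$\mathrm{Ext}:[N]\times[\Delta]\to[M],\qquad \Delta\le\big((\log_2N)/\eta\big)^C,$$

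*such that, for every $T\subseteq[N]$ with $|T|\ge2M^{1+\zeta}$, the image of the uniform distribution on $T\times[\Delta]$ is within total variation distance $\eta$ of uniform.*

**Parameters.** Choose rational constants in the following order. Take $\beta$ with $1-a<\beta<b$. Take $\zeta>0$ with $\beta(1+\zeta)<b$, and let $C$ be given by Fact 2. Finally take $0<\theta\le\zeta$ with

$$1-\beta+(C+7)\theta\le a. \tag{2}$$

Apply Theorem 2 to $\varphi$. By padding the formula, we may assume that $M$ is sufficiently large. Choose powers of two $N$ and $1/\delta$ with

$$M^{1/\beta}\le N<2M^{1/\beta},\qquad M^\theta\le1/\delta<2M^\theta.$$

In particular, $M^{1+\zeta}=o(N^b)$.

**Blocks of stations.** There are $N$ stations. Apply Fact 2 with $\eta=\delta/4$. For each boundary state $j\in[M]$, define the block

$$B_j=\{z\in[N]:\mathrm{Ext}(z,y)=j\text{ for some }y\}.$$

Put $B=\lceil N\Delta/(\eta M)\rceil$. The block sizes sum to at most $N\Delta$, so at most $\eta M$ blocks have more than $B$ members. Replace each of these, and each empty block, by a single arbitrary station. Every block now has between $1$ and $B$ members. For large $M$,

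$$B\le N^{1-\beta}M^{(C+2)\theta}. \tag{3}$$

Let $T$ be any set of at least $2M^{1+\zeta}$ stations. If an original block $B_j$ misses $T$, then $j$ has probability zero under the distribution in Fact 2. There are thus at most $\eta M$ such blocks. After the replacements,

$$\big|\{j:B_j\cap T=\emptyset\}\big|\le2\eta M<M^{1-\theta}. \tag{4}$$

**The two problems.** The states are those of the region, the $N$ stations, and two goal states $g$ and $g'$. Thus $N\le n\le2N$. Let $s_0$ be the start of the region. From boundary state $j$, both actions lead to a uniformly random station in $B_j$. At a station:

- The *old* action leads to $g'$ with probability $\delta/2$, and otherwise to $s_0$.
- The *new* action leads to $g$ with probability $p=\delta^3/(2B)$, and otherwise to $s_0$.

A *round* lasts until an action has been taken at a station. From any non-goal state, this takes at most $\ell$ steps, where $\ell=O(\log^2M)$ is the depth of the region plus two. Set

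$$1-\gamma=\frac{\delta p}{4\ell}.$$

By (2) and (3),

$$\frac1{1-\gamma}=\frac{8\ell B}{\delta^4}\le N^{1-\beta}M^{(C+7)\theta}\le n^a.$$

Problem $\mathcal P$ gives reward one for entering $g$. The similar problem $\mathcal P'$ gives reward one for entering $g'$. There are no other rewards. Let $\pi_0$ be a deterministic optimal policy for $\mathcal P'$, computed in polynomial time.

This policy takes the old action at every station. To see this, let $u<1$ be $\gamma$ times the optimal value of $s_0$ in $\mathcal P'$. The old action is worth $\delta/2+(1-\delta/2)u>u$, while the new action is worth $(1-p)u\le u$.

All values below refer to $\mathcal P$. Consider a policy that, starting from $s_0$, only ever takes the new action at stations. It reaches $g$ after a time $\tau$ with $\mathbb E\tau\le\ell/p$. Its value at $s_0$ is at least

$$\mathbb E\gamma^\tau\ge1-(1-\gamma)\,\mathbb E\tau\ge1-\delta/4. \tag{5}$$

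In particular, $V^*(s_0)\ge1-\delta/4$ for every $\varphi$.

**The satisfiable case.** Let $\pi$ follow the policy of Theorem 2(i) on the states which that policy can reach. Let it take the new action throughout the blocks of the boundary states among them. Everywhere else, let it agree with $\pi_0$. By (2) and (3), the number of changes is at most $M^\theta(1+B)\le n^a$.

Inequality (5) applies to $\pi$. From any other non-goal state, the first round ends at $s_0$ or $g$ with probability at least $1-\delta/2$. Since $\gamma^\ell\ge1-\delta/4$, every non-goal state has

$$V^\pi(s)\ge(1-\delta/2)(1-\delta/4)^2\ge1-\delta.$$

Optimal values are at most one, and are zero at goal states. So $\pi$ is $(1-\delta)$-optimal.

**The unsatisfiable case.** Let $\pi$ agree with $\pi_0$ on at least $n^b$ states. As noted in Section 3, we may take $\pi$ to be stationary and deterministic. The set $T$ of stations where it takes the old action satisfies

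$$|T|\ge n^b-M^{1+\theta}-2\ge2M^{1+\zeta}.$$

Let $Y$ be the set of boundary states whose blocks miss $T$. By (4) and Theorem 2(ii), a round started at $s_0$ leaves the region outside $Y$ with probability at least $M^{-\theta}\ge\delta$. It then enters $T$ with probability at least $1/B$.

Each round therefore ends at $g'$ with probability at least $\delta^2/(2B)$. It ends at $g$ with probability at most $p=\delta^3/(2B)$. The probability of ever reaching $g$ is at most the ratio of these two numbers, so

$$V^\pi(s_0)\le\delta<2\delta\,V^*(s_0).$$

Thus $\pi$ is not $2\delta$-optimal.

Finally, $M\ge(n/4)^\beta$. With $c=\beta\theta/2$ we have $2\delta\le n^{-c}$ for large $M$. Satisfiable formulas therefore give case (i), and unsatisfiable formulas give case (ii). $\diamond$

## C Proof of Proposition 2

Merge the goal states into a single root, and discard the other states with $V^*(s)=0$. Let $Q^*$ be the optimal action-value function. Each action $u$ with $Q^*(s,u)>0$ gives an edge from $s$ to its successor. The edge has *quality* $Q^*(s,u)/V^*(s)\le1$. It has *cost* zero if $u=\pi_0(s)$, and cost one otherwise.

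Qualities multiply along a path, and costs add. The quality of a path from $s$ to the root telescopes to its discounted return divided by $V^*(s)$. The assumed repair therefore gives a spanning tree directed toward the root. Its total cost is at most $k$, and every directed path in it has quality at least $\alpha$.

For vertices $x$ and $y$, let $W(x,y)$ be the least total cost of two paths, one from $x$ and one from $y$, that end at a common vertex and each have quality at least $\alpha$. Empty paths are allowed. We can compute $W$ in polynomial time, by finding the best quality between each pair of vertices for each cost budget from $0$ to $n$.

Any set of an even number of vertices has a perfect matching of total $W$-cost at most $k$. To see this, pair its members so as to minimize the total number of edges on their connecting paths in the tree. These paths are edge-disjoint, since two that shared an edge could be paired differently to remove it. Each connecting path consists of two directed paths to a common vertex.

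Begin with the set $X$ of all vertices. Set one member aside if $|X|$ is odd, and compute a minimum-cost perfect matching of the rest. Replace each pair by its meeting vertex, and restore the member set aside. This leaves at most $\lceil|X|/2\rceil$ vertices. The root always remains in $X$, because no edge leaves it. After at most $R$ repetitions, only the root remains.

Let $U$ be the set of states at which some selected path departs from $\pi_0$. Each repetition costs at most $k$, so $|U|\le kR$. From every vertex, joining at most $R$ selected paths gives a walk to the root of quality at least $\alpha^R$. This walk follows $\pi_0$ outside $U$. The optimal policy with $\pi_0$ fixed outside $U$ does at least as well from every state. Hence $U$ is an $\alpha^R$-repair. $\diamond$
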